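\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GC}{\mathrm{GC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Pilot Control Variates for Stochastic Gradient MCMC:\\ Independent Draws at a Cost Sublinear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a one-off setup, stochastic gradient Langevin dynamics with control variates samples from a strongly log-concave posterior at a cost that does not depend on the dataset size. In dimension $d$, with condition number $R$, the best existing bounds are of order $R^2d$ single-observation gradients per draw. We introduce control variates built from a few pilot runs. Under the same assumptions, they reduce the cost of each independent draw to $(R\sqrt d+R^2)\,d^{o(1)}$, up to logarithmic factors. The guarantee holds in Wasserstein distance and in total variation, the accuracy enters only through logarithms, and the setup remains linear in the dataset size. The proof rests on a new inequality, which shows that the Gram matrix of the single-observation gradients at one posterior draw is controlled by its values at a few others. We also show that, in high dimension, the new rate is optimal up to the factor $d^{o(1)}$ and logarithms.
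\end{abstract}

\noindent\textbf{Keywords:} Stochastic gradient MCMC; Langevin dynamics; control variates; computational cost; matrix concentration; lower bounds

\section{Introduction}

For a posterior built from $N$ observations, one step of a standard Markov chain Monte Carlo (MCMC) algorithm has a cost proportional to $N$. Stochastic gradient Langevin dynamics \citep[SGLD;][]{WT} uses a subsample at each step, but the resulting noise can cancel the saving \citep{Nag}.

\citet{BFFN} reduce this noise with a control variate centred near the posterior mode, which gives the algorithm SGLD-CV. Suppose that the posterior on $\mathbb R^d$ is $m$-strongly log-concave, and that the gradients of its terms have Lipschitz constants summing to $M=Rm$. Their Theorem 1 and Corollary 1 state that, after an $O(N)$ setup, a draw with Wasserstein error $\epsilon/\sqrt m$ costs $\tilde O(R^2d/\epsilon^2)$ single-observation gradients. Here $\tilde O$ hides powers of $\log(Rd/\epsilon)$.

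Further analyses of this estimator include \citet{CFM}, \citet{BDM} and \citet{DK}, and the dependence on $\epsilon$ has since been much improved. Applied to SGLD-CV, the bound of \citet{PW} gives $\tilde O(R^2d/\epsilon)$. \citet{CCDR} give a sampler that needs $\tilde O(R\sqrt d+\sigma^2/m)$ stochastic gradients when the noise is sub-exponential of size $\sigma$. The control variate noise has size $M\sqrt{d/m}$ on the bulk of the posterior, so this corresponds to $\tilde O(R^2d)$. We know of no better bound that is free of $N$ under these assumptions. Bounds with a better dependence on $d$ charge for the whole dataset at every draw. Examples are the finite-sum bound $\tilde O(N+R\sqrt{Nd})$ of \citet{CCDR}, which builds on \citet{LST}, and the $d^{o(1)}$ full gradients used by \citet{OAI} for well-conditioned targets.

This paper lowers the cost per draw to
\[
 \tilde O\big((R\sqrt d+R^2)\,d^{o(1)}\big).
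\]
The bound is $\tilde O(R\sqrt d)$ when $R\le d^{1/2-c}$ for a fixed $c>0$, and it is never worse than $\tilde O(R^2\sqrt d)$. We need neither higher derivatives nor convexity of the individual terms.

The improvement comes from the following observation. At two independent posterior draws, the gradients of a given observation may be very different. The inner products between the gradients of different observations are, however, nearly the same. So a linear map carries the gradients at one draw approximately to those at the other. We learn this map from a small subsample, and use it to turn full gradients stored at a few pilot points into control variates far from those points.

Our setup takes more passes through the data than that of SGLD-CV, although their number does not depend on $N$. Some additional setup is necessary, since we show that gradients at the mode alone cannot give a cost below order $R^2d$. We also show that a much longer setup cannot give a cost below order $R^2+R\sqrt{d/\log(Rd)}$.

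Several of our tools adapt known ideas. Gradient increments on nested time scales are used in optimisation by \citet{ZXG}. Reducing the injected noise to offset the gradient noise appears in \citet{AKW} and \citet{DNR}. We make this correction highly accurate with the Poisson estimator \citep{BPRF}. That estimator also underlies the sampler of \citet{CCDR}, and \citet{CCLZ} use a related device to correct the mean of a Gaussian from unbiased estimates. Our ridge regression argument is of the kind used for kernel quadrature by \citet{Bach}. The proof of the Gram matrix inequality borrows moving barriers from \citet{BSS}, and iteration over eigenvalue thresholds from \citet{Guan}.

\section{Stochastic gradient MCMC}
\label{sec:review}

The posterior $\pi$ has density proportional to $e^{-f}$ on $\mathbb R^d$, where $f=\sum_{i=0}^Nf_i$. The term $f_0$ comes from the prior, and $f_i$ from the $i$th observation. We write $\theta^*$ for the mode. Given positive probabilities $p_0,\dots,p_N$, let $\iota$ be a random index with this distribution and put $g_i=\nabla f_i/p_i$. Then $\E g_\iota=\nabla f$.

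We use $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. The 2-Wasserstein and total variation distances are $W_2$ and $\TV$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Langevin dynamics with control variates}

The unadjusted Langevin algorithm (ULA) with stepsize $h$ is the chain
\begin{equation}\label{eq:ula}
 \theta_{k+1}=\theta_k-h\nabla f(\theta_k)+\sqrt{2h}\,\zeta_k,
\end{equation}
where the $\zeta_k$ are independent $\Nor(0,I)$ vectors. SGLD-CV fixes a centering value $\hat\theta$, and replaces $\nabla f(\theta_k)$ by a minibatch average of $\nabla f(\hat\theta)+g_\iota(\theta_k)-g_\iota(\hat\theta)$.

This is an example of a \emph{two-stage algorithm}. A \emph{setup} is run once and produces a record $\mathcal S$, here $(\hat\theta,\nabla f(\hat\theta))$. A \emph{sampler} then uses $\mathcal S$ and fresh randomness to produce a draw. We write $\nu_{\mathcal S}$ for the law of the draw given $\mathcal S$, so repeated calls give independent draws from $\nu_{\mathcal S}$. We require this conditional law to be close to $\pi$, so it is not enough for the setup to store one draw and the sampler to return it. As in \citet{BFFN}, \emph{cost} means the number of evaluations of individual gradients $\nabla f_i$.

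\section{Pilot control variates for SGLD efficiency}

Section \ref{sec:alg} describes our algorithm, which we call SGLD-PCV. Section \ref{sec:var} bounds the noise in its gradient estimates. Section \ref{sec:cost} gives the tuning constants and the main theorem, and Section \ref{sec:setup} discusses the setup.

\subsection{Pilot control variates for SGMCMC}
\label{sec:alg}

SGLD-PCV reproduces the law of $K$ steps of ULA, where $K$ is a power of two, without evaluating gradients at most of the steps. Its tuning constants are $h$, $K$, $\ell$, $q$, $\Gamma$ and $H$, together with $\sigma_b$, $\sigma_b^0$ and $\lambda_b$ for each power of two $b$. We put $a_b=\sqrt{\ell hb}$.

First we split the gradient into increments. For $j\ge1$ let $b(j)$ be the largest power of two that divides $j$. Put $j^-=j-b(j)$ and $\mathcal I_j=\{j,\dots,j+b(j)-1\}$. The indices $j$ with $k\in\mathcal I_j$ are the nonzero members of the sequence $k,k^-,(k^-)^-,\dots$, so
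\begin{equation}\label{eq:tele}
 \nabla f(\theta_k)=\nabla f(\theta_0)+\sum_{j:\,k\in\mathcal I_j}\big[\nabla f(\theta_j)-\nabla f(\theta_{j^-})\big].
\end{equation}
Each increment is estimated once. At step $j$, with $b=b(j)$, we do this by subsampling the vectors
\begin{equation}\label{eq:xi}
 \xi_i=a_b\big[g_i(\theta_j)-g_i(\theta_{j^-})\big],\qquad i=0,\dots,N.
\end{equation}

Next we build a control variate for $\xi_\iota$. The setup provides $q$ pilot chains $(y^{(s)}_k)_{k\le 2K}$, $s=1,\dots,q$. We stack their increments over the same lag $b$,
\begin{equation}\label{eq:phi}
 \phi_i=\frac{a_b}{\sqrt q}\Big(g_i(y^{(s)}_{K+b})-g_i(y^{(s)}_K)\Big)_{s=1}^q\in\mathbb R^{qd}.
\end{equation}
The mean $\bar\phi=\E\phi_\iota$ is known from full gradients at the pilot points. Given $\sigma$ and $\lambda$, we draw $n'=\lceil140\ell\sigma^2/\lambda\rceil$ independent copies $\iota_1,\dots,\iota_{n'}$ of $\iota$ and fit
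\begin{equation}\label{eq:ridge}
 A=\operatorname*{arg\,min}_{A\in\mathbb R^{d\times qd}}\ \frac1{n'}\sum_{t=1}^{n'}\norm{\xi_{\iota_t}-A\phi_{\iota_t}}^2+\lambda\norm A_F^2.
\end{equation}
For a fresh index $\iota$, the vector $A\bar\phi+(\xi_\iota-A\phi_\iota)$ is unbiased for $\E\xi_\iota$.

Finally, Algorithm \ref{alg:gc} turns unbiased estimates into a single estimate whose error is almost exactly $\Nor(0,I)$. Such errors can serve as part of the noise in \eqref{eq:ula}. The remaining noise is injected with covariance, across the times $0,\dots,K-1$,
\[
 \Omega=2hI_K-\frac h\ell\sum_{j=1}^{K-1}\frac{\mathbf 1_{\mathcal I_j}\mathbf 1_{\mathcal I_j}^\top}{b(j)}.
\]
Algorithm \ref{alg:pcv} gives the sampler. The vectors $\xi_i$ and $\phi_i$ are evaluated only when $i$ is drawn.

\begin{algorithm}[t]
\caption{Gaussian correction, $\GC(x;\sigma,v)$}\label{alg:gc}
\begin{algorithmic}
\Require A source of independent copies of a random vector $x\in\mathbb R^d$; $\sigma,v>0$.
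\State Set $n\leftarrow32\ell(\sigma+v)$. Draw $J\sim\mathrm{Poisson}(n)$ and copies $x_1,\dots,x_J$.
\State Set $S\leftarrow2\ell n^{-2}\sum_jx_jx_j^\top$. If $\norm S>1$, return $0$.
\State Draw independent scalars $u_1,\dots,u_J$ with density proportional to $(1+u/(2\ell))_+\,e^{-u^2/(4\ell)}$.
\State Draw $z\sim\Nor(0,I-S)$ and return $z+n^{-1}\sum_ju_jx_j$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{SGLD-PCV}\label{alg:pcv}
\begin{algorithmic}
\Require $\hat\theta$, the pilot points and their full gradients.
\State Set $\theta_0\leftarrow y_K^{(1)}$. Draw $(\omega_0,\dots,\omega_{K-1})\sim\Nor(0,\Omega\otimes I_d)$.
\For{$k=0,\dots,K-1$}
 \If{$k\ge1$}
  \State Set $b\leftarrow b(k)$, and define $\xi_i$ and $\phi_i$ by \eqref{eq:xi} and \eqref{eq:phi} with $j=k$.
  \If{$\sigma_b\le1$}
   \State $Y_k\leftarrow\GC(\xi_\iota;\sigma_b,\sigma_b^2)$
  \Else
   \State Fit $A$ by \eqref{eq:ridge} with $\sigma=\sigma_b$ and $\lambda=\lambda_b$.
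   \State $Y_k\leftarrow A\bar\phi+\GC(\xi_\iota-A\phi_\iota;\,4\sqrt\Gamma\sigma_b,\,5\Gamma\lambda_b)$
  \EndIf
 \EndIf
 \State $\theta_{k+1}\leftarrow\theta_k-h\big[\nabla f(\theta_0)+\sum_{j:\,k\in\mathcal I_j}Y_j/a_{b(j)}\big]+\omega_k$
\EndFor
\State Return the projection of $\theta_K$ onto the ball of radius $5\sqrt{\ell H}$ about $\hat\theta$.
\end{algorithmic}
\end{algorithm}

The setup uses a \emph{plain version} of Algorithm \ref{alg:pcv}, which needs no pilots. This version starts at $\hat\theta$, has $2K$ in place of $K$, sets $Y_k\leftarrow\GC(\xi_\iota;\sigma_b^0,(\sigma_b^0)^2)$ at every step $k\ge1$, and does not project. The setup computes $\nabla f(\hat\theta)$ and runs the plain version $q$ times independently. It records $\hat\theta$, the points $y_K^{(s)}$ and $y_{K+b}^{(s)}$ for $b=1,2,4,\dots,K/2$, and the full gradients at these points.

\subsection{Variance reduction}
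\label{sec:var}

We work under the two assumptions of Theorem 1 of \citet{BFFN}.

\begin{ass}\label{ass:convex}
Strong log-concavity: $f(\theta)-\frac m2\norm\theta^2$ is convex, for a known $m>0$.
\end{ass}

\begin{ass}\label{ass:lip}
Lipschitz gradients: for $i=0,\dots,N$, the map $\nabla f_i$ is $L_i$-Lipschitz, for a known $L_i>0$.
\end{ass}

As in that paper, $M=\sum_{i=0}^NL_i$ and $R=M/m$. We take $p_i=L_i/M$, so that $\nabla f$ and every $g_i$ are $M$-Lipschitz. Our first lemma identifies the features of the gradient noise that determine the cost. The proofs of all results are in the Appendix.

\begin{lem}\label{lem:gc}
Let $\ell\ge1$. Suppose that $\norm x\le\sigma$ almost surely and $\E xx^\top\preceq vI$. Then the output of $\GC(x;\sigma,v)$ is within total variation distance $(d+1+2n)e^{-\ell}$ of $\Nor(\E x,I)$, where $n=32\ell(\sigma+v)$ is the expected number of copies of $x$ used.
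\end{lem}

The minibatch size $n$ may be far below one. With no further information we must take $v=\sigma^2$, and this leads to the cost $R^2d$. The purpose of the pilot control variates is to bring $v$ down to about $\sigma$.

For a family of vectors $\xi=(\xi_i)_{i=0}^N$, define the Gram matrix $G(\xi)$ by $G(\xi)_{ij}=\sqrt{p_ip_j}\,\xi_i^\top\xi_j$. The regression \eqref{eq:ridge} succeeds whenever $G(\phi)$ roughly dominates $G(\xi)$.

\begin{lem}\label{lem:ridge}
Let $\ell,\Gamma\ge1$ and $\lambda>0$. Suppose that $\norm{\xi_i},\norm{\phi_i}\le\sigma$ for all $i$, and that $G(\xi)\preceq2\Gamma(G(\phi)+\lambda I)$. Then, with probability at least $1-8(1+2\sigma^2/\lambda)e^{-\ell}$, the matrix $A$ in \eqref{eq:ridge} satisfies
\[
 \max_i\norm{\xi_i-A\phi_i}\le4\sqrt\Gamma\sigma,\qquad \sum_ip_i(\xi_i-A\phi_i)(\xi_i-A\phi_i)^\top\preceq5\Gamma\lambda I.
\]
\end{lem}

The next lemma supplies this domination, and is the main step of the analysis. It applies to \eqref{eq:xi} because the states of ULA are Lipschitz functions of its Gaussian noise.

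\begin{lem}\label{lem:gram}
Let $Z$ be a standard Gaussian vector of any finite dimension, and let $X_0,\dots,X_N$ be $\kappa$-Lipschitz maps from its space into $\mathbb R^d$, with $\kappa>0$. Put $G=G(X(Z))$ and $\bar G=\E G$. Let $D\ge3$, let $r\ge1$ be an integer, and suppose that
\[
 \lambda\ge\max\big\{\tr\bar G/D,\ 100\kappa^2D^{1/r}\big\}.
\]
Then for every $u\ge0$, with probability at least $1-e^{-u}$,
\[
 G\preceq\big[4(40\log D)^r+u\big](\bar G+\lambda I).
\]
\end{lem}

The bound does not involve $N$. In our application $\tr\bar G$ is at most of order $\kappa^2d$. The Gaussian Poincar\'e inequality then bounds $\norm{G-\bar G}_F$ by order $\kappa^2\sqrt d$, and Lemma \ref{lem:gram} lowers this additive error to $\kappa^2d^{1/r}$, up to logarithms.

\subsection{Computational cost of SGLD-PCV}
\label{sec:cost}

We first record that exactly Gaussian estimates would introduce no error at all.

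\begin{prop}\label{prop:ideal}
Suppose that $\log_2(2K)\le\ell$. Then $\Omega\succeq0$. Suppose also that each $Y_k$ in Algorithm \ref{alg:pcv} is replaced by a vector whose law, given everything generated before it, is $\Nor(\E\xi_\iota,I)$. Then $(\theta_k)$ has the law of ULA started at $\theta_0$. The same statements hold for the plain version.
\end{prop}

We now choose the tuning constants. Fix $\epsilon,\delta\in(0,1]$, an integer $r\ge1$ and a bound
\[
 H\ge d+m\norm{\hat\theta-\theta^*}^2,\qquad\text{and put}\qquad\Lambda=\log\frac{3RH}{\epsilon\delta}.
\]
The algorithm is run in the variable $\sqrt m\,\theta$, for which $m=1$ and $M=R$. With $C_0$ a sufficiently large absolute constant, set
\begin{equation}\label{eq:tune1}
 \ell=C_0r\Lambda,\qquad h=\frac{\epsilon^2}{512R^2d},\qquad\Gamma=4(40\log3d)^r+\ell,\qquad q=\lceil70\Gamma\ell\rceil.
\end{equation}
Let $K$ be the least power of two with $Kh\ge2\ell$, and set
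\begin{equation}\label{eq:tune2}
\begin{gathered}
 \sigma_b=10a_bR\sqrt{\ell hb(d+R)},\qquad\lambda_b=\sigma_b+800a_b^2R^2(3d)^{1/r},\\
 \sigma_b^0=10a_bR\sqrt{\ell H\min\{1,Rhb\}}.
\end{gathered}
\end{equation}

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:convex} and \ref{ass:lip}, SGLD-PCV with the tuning \eqref{eq:tune1}--\eqref{eq:tune2} has the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$ over the setup,
\[
 W_2(\nu_{\mathcal S},\pi)\le\epsilon/\sqrt m\qquad\text{and}\qquad\TV(\nu_{\mathcal S},\pi)\le\epsilon.
\]
\item[(b)] For every record $\mathcal S$, the expected cost of a draw is at most
\[
 (C\log3d)^{2r}\Lambda^7\big(R\sqrt d+R^2d^{1/r}\big).
\]
\item[(c)] The expected cost of the setup is at most $(C\log3d)^r\Lambda^7(N+R^2H)$.
\end{enumerate}
\end{thm}

Taking $r=2$ gives the cost $\tilde O(R^2\sqrt d)$. If $R\le d^{1/2-c}$, then $r=\lceil1/c\rceil$ gives $\tilde O(R\sqrt d)$. Taking $r=\lceil\sqrt{\log d/\log\log d}\,\rceil$ gives the following.

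\begin{cor}\label{cor:main}
Let $d\ge16$ and $\psi(d)=\exp(C\sqrt{\log d\,\log\log d})=d^{o(1)}$. Under Assumptions \ref{ass:convex} and \ref{ass:lip}, the accuracy in Theorem \ref{thm:main}(a) is attained with expected setup cost at most $\psi(d)\Lambda^7(N+R^2H)$ and expected cost per draw at most
\[
 \psi(d)\,\Lambda^7\,(R\sqrt d+R^2).
\]
\end{cor}

Since $\epsilon$ enters only through $\Lambda$, we can replace it by $\epsilon/T$ at a logarithmic price. Then $T$ draws are jointly within total variation distance $\epsilon$ of $T$ independent draws from $\pi$. The cost per draw is also insensitive to the centering value. It is polylogarithmic in $H$, whereas the bound for SGLD-CV is linear in $H$.

\subsection{Setup costs}
\label{sec:setup}

The setup computes at most $1+q\ell\le(C\log3d)^r\Lambda^3$ full gradients. For fixed $r$ this is a polylogarithmic number of passes through the data. The record consists of $O(q\ell)$ vectors in $\mathbb R^d$, and no gradient of an individual observation is stored. The term $R^2H$ in Theorem \ref{thm:main}(c) is the cost of the pilot chains.

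As in Theorem 1 of \citet{BFFN}, we take $\hat\theta$ as given, and any value is allowed. By strong convexity, $H=d+\norm{\nabla f(\hat\theta)}^2/m$ is a valid choice. If a preliminary optimisation is known to bring $\hat\theta$ within $\sqrt{d/m}$ of the mode, we can take $H=2d$.

\section{Lower bounds}

We now ask whether the cost per draw can be reduced further, and whether the additional setup is needed. Fix $R$, $d$ and $N$, and consider the posteriors that satisfy Assumptions \ref{ass:convex} and \ref{ass:lip} with $m=1$, $M=R$ and $\theta^*=0$. Algorithms may be randomised and adaptive, and they access the posterior through the gradients $\nabla f_i$. Their memory and arithmetic are unrestricted. Call a two-stage algorithm \emph{accurate} if, for every such posterior, $W_2(\nu_{\mathcal S},\pi)\le1$ with probability at least $0.99$. Expected costs below are worst cases over this class.

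\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold when $R\ge C$ and $d\ge C\log R$.
\begin{enumerate}
\item[(a)] For some $N\le R^2d$, every accurate algorithm with expected setup cost at most $cR^2d^2$ has expected cost per draw at least
\[
 c\Big(R^2+R\sqrt{d/\log(Rd)}\Big).
\]
\item[(b)] For every $N\ge R^2d$, every accurate algorithm whose record contains only $\theta^*$ and the gradients $\nabla f_i(\theta^*)$ has expected cost per draw at least $cR^2d$.
\end{enumerate}
\end{thm}

Part (a) allows a setup of order $d$ passes through the data. The setup of Corollary \ref{cor:main} fits this budget when $d$ is large and $d\ge\log^8R$. In that range, Corollary \ref{cor:main} is therefore the best bound that can hold uniformly in $N$, up to $d^{o(1)}$ and logarithms. Part (b) shows that no sampler using only the setup of SGLD-CV can match it.

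The proof of (a) uses the conditioning argument for Gaussian matrices found in \citet{SER}. Part (b) is a routine two-point argument, in the spirit of \citet{CBL}.

\section{Discussion}

Control variates centred at the mode remove the dependence on $N$ from the cost of a draw, but leave a cost of order $R^2d$. Pilot control variates reduce this to $R\sqrt d+R^2$, up to subpolynomial factors, and this rate cannot be improved in high dimension.

The result has several limitations. It counts gradient evaluations. The remaining arithmetic of Algorithm \ref{alg:pcv}, as written, is polynomial in $R$, $d$ and $1/\epsilon$. The constants are large, and we make no claim about practical performance. We do not know whether the factor $d^{o(1)}$ can be removed. Finally, the examples in Theorem \ref{thm:lower} have non-convex terms $f_i$, which Assumptions \ref{ass:convex} and \ref{ass:lip} permit. We do not claim that the dependence on $R$ is optimal when every term is convex.

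\appendix

\section{Computational cost proofs}

Throughout this section $m=1$. Under the tuning \eqref{eq:tune1}--\eqref{eq:tune2} we have $Kh<4\ell$. The quantities $K$, $1/h$, $H$, $1/\delta$, $\Gamma$, $q$, $\sigma_b$, $\sigma_b^0$, $\lambda_b$ and all the minibatch sizes are bounded by fixed polynomials in $\ell$ and $e^{r\Lambda}$. We take $C_0$ so large that each fixed polynomial in these quantities that occurs below is at most $e^{\ell/8}$. In particular $\log_2(2K)\le\ell$. A quantity is \emph{negligible} if it is at most $e^{-\ell}$ times such a polynomial, and hence at most $e^{-7\ell/8}$. Two auxiliary results, Lemmas \ref{lem:ula} and \ref{lem:bern}, are given in Section \ref{sec:aux}.

\subsection{Proof of Proposition \ref{prop:ideal}}

\begin{proof}
For a fixed $b$, the sets $\mathcal I_j$ with $b(j)=b$ are disjoint and have $b$ elements. So the sum of $\mathbf 1_{\mathcal I_j}\mathbf 1_{\mathcal I_j}^\top/b$ over these $j$ is an orthogonal projection. There are at most $\ell$ values of $b$, which gives $\Omega\succeq hI$.

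Write $Y_j=a_{b(j)}[\nabla f(\theta_j)-\nabla f(\theta_{j^-})]+\eta_j$. Given $\theta_0$, the whole sequence $\omega$ and $\eta_1,\dots,\eta_{j-1}$, the vector $\eta_j$ is $\Nor(0,I)$. So the $\eta_j$ are independent standard Gaussians, independent of $(\theta_0,\omega)$. By \eqref{eq:tele},
\[
 \theta_{k+1}=\theta_k-h\nabla f(\theta_k)+\Big[\omega_k-\sum_{j:\,k\in\mathcal I_j}\frac h{a_{b(j)}}\eta_j\Big].
\]
The bracketed terms are jointly Gaussian, centred and independent of $\theta_0$. Since $h^2/a_b^2=h/(\ell b)$, their joint covariance is $2hI_K\otimes I_d$. This is \eqref{eq:ula}. The proof for the plain version is identical.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We call the modified algorithm of Proposition \ref{prop:ideal} \emph{ideal}. Suppose that the conditional law of the real $Y_k$ is within total variation distance $\eta$ of the ideal one whenever the pair $(\theta_{k^-},\theta_k)$ lies in some good set. Coupling the two runs maximally at each step gives
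\begin{equation}\label{eq:couple}
 \TV(\text{real path},\text{ideal path})\le2K\eta+\Prob(\text{some pair in the ideal path is not good}).
\end{equation}

\emph{The pilot chains.} In the plain version, call the pair at step $k$ good if its two points are within distance $10\sqrt{\ell H\min\{1,Rhb\}}$, where $b=b(k)$. Then $\norm{\xi_i}\le\sigma_b^0$ for all $i$, and Lemma \ref{lem:gc} applies. By Lemma \ref{lem:ula}(iii) and \eqref{eq:couple}, the pilot chains are jointly within negligible total variation distance of $q$ independent ULA chains started at $\hat\theta$. When bounding the probability of an event determined by the record, we may therefore assume that they are such chains.

\emph{The pilot Gram matrices.} Let $(y_k)$ be ULA started at $\hat\theta$, and fix $b\le K/2$. By Lemma \ref{lem:ula}(i), the vectors
\[
 X_i=a_b[g_i(y_{K+b})-g_i(y_K)]
\]
are $\kappa$-Lipschitz functions of the Gaussian noise, with $\kappa^2=8a_b^2R^2$. Put $\bar G_b=\E G(X)$. The same lemma gives
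\[
 \tr\bar G_b\le a_b^2R^2\,\E\norm{y_{K+b}-y_K}^2\le12a_b^2R^2d.
\]
So Lemma \ref{lem:gram} applies with $D=3d$ and $\lambda=\lambda_b$. Writing $T=(\bar G_b+\lambda_bI)^{-1/2}$ and $\tilde G=TG(X)T$, it gives
\begin{equation}\label{eq:tail}
 \Prob(\norm{\tilde G}>\Gamma+u)\le e^{-\ell-u},\qquad u\ge0.
\end{equation}

Let $\tilde G'=\tilde G\,\mathbf 1\{\norm{\tilde G}\le\Gamma\}$. By \eqref{eq:tail}, $\norm{\E\tilde G-\E\tilde G'}\le(\Gamma+1)e^{-\ell}\le1/4$. Also $\E\tilde G'\preceq I$ and $\tr\E\tilde G'\le3d$. The matrix $TG(\phi)T$ is an average of $q$ independent copies of $\tilde G$, so it dominates the corresponding average of copies of $\tilde G'$. By Lemma \ref{lem:bern}, except with negligible probability, $TG(\phi)T\succeq\E\tilde G-\frac12I$. We add $\lambda_bT^2$ to both sides and use $\E\tilde G+\lambda_bT^2=I$. Together with Lemma \ref{lem:ula}(iii), this shows that, except with negligible probability,
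\begin{equation}\label{eq:record}
 \bar G_b+\lambda_bI\preceq2(G(\phi)+\lambda_bI),\qquad\max_i\norm{\phi_i}\le\sigma_b,\qquad\norm{\theta_0-\theta^*}\le4\sqrt{\ell H}
\end{equation}
hold simultaneously for all $b$.

\emph{The sampler.} Now call the pair at step $k$ good if, with $b=b(k)$,
\begin{equation}\label{eq:good}
 \max_i\norm{\xi_i}\le\sigma_b\qquad\text{and}\qquad G(\xi)\preceq\Gamma(\bar G_b+\lambda_bI).
\end{equation}
Since $\theta_0=y_K^{(1)}$, the ideal pair $(\theta_{k^-},\theta_k)$ has, unconditionally, the law of $(y_{K+k^-},y_{K+k})$. By Lemma \ref{lem:ula}(ii) and the Markov property, this is within total variation distance $e^{-\ell}$ of the law of $(y_K,y_{K+b})$. By \eqref{eq:tail}, Lemma \ref{lem:ula}(iii) and a union bound, the probability that some ideal pair is not good is negligible. By Markov's inequality, its conditional probability given $\mathcal S$ is at most $e^{-\ell/2}$, except on a set of records of probability $e^{-3\ell/8}$.

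With probability at least $1-\delta$, the record satisfies both this bound and \eqref{eq:record}. Fix such a record, and consider a good pair. If $\sigma_b\le1$, then Lemma \ref{lem:gc} applies directly. If $\sigma_b>1$, then \eqref{eq:record} and \eqref{eq:good} give the hypotheses of Lemma \ref{lem:ridge}. Conditionally on any $A$ satisfying its conclusion, Lemma \ref{lem:gc} applies to $\xi_\iota-A\phi_\iota$, whose mean is $\E\xi_\iota-A\bar\phi$. In both cases $Y_k$ is within negligible total variation distance of $\Nor(\E\xi_\iota,I)$. By \eqref{eq:couple}, the real and ideal laws of $\theta_K$ given $\mathcal S$ differ by at most $2e^{-\ell/2}$ in total variation.

\emph{Accuracy.} By Lemma \ref{lem:ula}(i), the ideal law of $\theta_K$ given $\mathcal S$ is within $\epsilon/4$ of $\pi$ in $W_2$, and within $\epsilon/8$ in total variation. Under this law, $\norm{\theta_K-\hat\theta}$ is a $\sqrt2$-Lipschitz function of Gaussian noise, with mean at most $3\sqrt H$. With $\rho=5\sqrt{\ell H}$, Gaussian concentration gives
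\[
 \Prob(\norm{\theta_K-\hat\theta}>\rho+t\mid\mathcal S)\le e^{-\ell-t^2/4},\qquad t\ge0.
\]
So the projection changes the ideal law by at most $e^{-\ell}$ in total variation and $2e^{-\ell/2}$ in $W_2$. The projected real and ideal laws both lie in a ball of diameter $2\rho$. Hence
\[
 W_2(\nu_{\mathcal S},\pi)\le\frac\epsilon4+2e^{-\ell/2}+2\rho\sqrt{2e^{-\ell/2}}\le\epsilon,\qquad
 \TV(\nu_{\mathcal S},\pi)\le\frac\epsilon8+e^{-\ell}+2e^{-\ell/2}\le\epsilon.
\]
This proves (a).

\emph{Cost.} The regression sample sizes and Poisson means are deterministic. A step with $\sigma_b\le1$ has expected cost at most $128\ell\sigma_b$. At a step with $\sigma_b>1$, each sampled index costs $2+2q$ evaluations. Since $\lambda_b\ge\sigma_b$, the regression uses at most $141\ell\sigma_b$ indices, and the correction uses at most $C\ell\Gamma\lambda_b$ on average. In either case the expected cost is at most
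\[
 C\ell^2\Gamma^2\lambda_b\le C\ell^3\Gamma^2\,hb\,(R\sqrt d+R^2d^{1/r}).
\]
Now $\sum_{0<k<2K}hb(k)=Kh\log_2(2K)\le4\ell^2$. So a draw has expected cost at most $C\ell^5\Gamma^2(R\sqrt d+R^2d^{1/r})$. Part (b) follows from $\Gamma\le5\ell(40\log3d)^r$ and $\ell^7\le C^r\Lambda^7$.

For the setup, $\sigma_b^0+(\sigma_b^0)^2\le C\ell^2hbR^2H$, so each pilot chain has expected cost at most $C\ell^5R^2H$. There are $q$ chains and at most $1+q\ell$ full gradients. This gives (c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:gc}}

\begin{proof}
Let $\alpha$ be the signed measure on $\mathbb R$ with density $1+u/(2\ell)$ with respect to $\Nor(0,2\ell)$. It has total mass one and Fourier transform $(1+\mathrm it)e^{-\ell t^2}$. Its negative part has mass $(2\ell)^{-1/2}\E(\zeta-\sqrt{2\ell})_+\le e^{-\ell}$, where $\zeta$ is standard normal. The $u_j$ are drawn from its normalised positive part $\tilde\alpha$. Writing $\norm\cdot_1$ for the total mass of the absolute value of a signed measure, we have $\norm{\alpha-\tilde\alpha}_1\le2e^{-\ell}$. Therefore
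\begin{equation}\label{eq:prod}
 \norm{\alpha^{\otimes k}-\tilde\alpha^{\otimes k}}_1\le(1+2e^{-\ell})^k-1.
\end{equation}

Attach the $x_j$ to the arrivals of a Poisson process $(J_t)_{t\le1}$ of rate $n$. Put $S_t=2\ell n^{-2}\sum_{j\le J_t}x_jx_j^\top$. Let $T$ be the first time that $\norm{S_t}>1/2$, with $T=1$ if there is no such time. Each jump of $S_t$ has norm at most $2\ell\sigma^2/n^2\le1/2$, so $S_T\preceq I$. With $\mu=\E x$ and $w\in\mathbb R^d$, the process
\[
 \mathcal M_t(w)=e^{\mathrm i(1-t)w^\top\mu}\prod_{j\le J_t}\big(1+\mathrm iw^\top x_j/n\big)
\]
is a martingale, because the product over the arrivals in an interval of length $t$ has mean $e^{\mathrm itw^\top\mu}$. It is dominated by the integrable variable $(1+\norm w\sigma/n)^{J_1}$. Optional stopping gives $\E\mathcal M_T(w)=e^{\mathrm iw^\top\mu}$.

Let $Q$ be the random signed measure that is the image of $\alpha^{\otimes J_T}\otimes\Nor((1-T)\mu,I-S_T)$ under
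\[
 (u,z)\mapsto z+n^{-1}\sum_{j\le J_T}u_jx_j.
\]
Its Fourier transform is $e^{-\norm w^2/2}\mathcal M_T(w)$, so $\E Q=\Nor(\mu,I)$. Define the probability measure $\tilde Q$ in the same way from $\tilde\alpha$. By \eqref{eq:prod} and $J_T\le J_1$,
\[
 \E\norm{Q-\tilde Q}_1\le\exp(2ne^{-\ell})-1\le4ne^{-\ell}.
\]
Here we assumed $2ne^{-\ell}\le1$, since otherwise there is nothing to prove. When $\norm{S_1}\le1/2$, we have $T=1$, and $\tilde Q$ is the conditional law of the output. So the output is within total variation distance $2ne^{-\ell}+\Prob(\norm{S_1}>1/2)$ of $\Nor(\mu,I)$.

Let $k=\lceil2n+\ell\rceil$, so that $\Prob(J_1>k)\le e^{(e-1)n-k}\le e^{-\ell}$. The matrix Chernoff inequality \citep[Theorem 5.1.1]{Tropp} gives
\[
 \Prob\Big(\Big\|\sum_{j\le k}x_jx_j^\top\Big\|\ge t\Big)\le d\exp\Big\{\frac{(e-1)k\norm{\E xx^\top}-t}{\sigma^2}\Big\}.
\]
We have $\norm{\E xx^\top}\le\min\{v,\sigma^2\}$ and $k\le2n+2\ell$, so the right side is at most $de^{-\ell}$ for $t=4nv+5\ell\sigma^2$. Outside these two events, $\norm{S_1}\le8\ell v/n+10\ell^2\sigma^2/n^2<1/2$.
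\end{proof}

\subsection{Proof of Lemma \ref{lem:ridge}}

\begin{proof}
Let $z_i=(\xi_i,\phi_i)$ and $\Sigma=\E z_\iota z_\iota^\top$, and let $\hat\Sigma$ be the empirical version from the $n'$ sampled indices. Apply Lemma \ref{lem:bern} to $(\Sigma+\lambda I)^{-1/2}z_\iota z_\iota^\top(\Sigma+\lambda I)^{-1/2}$, with $B=D=2\sigma^2/\lambda$. With the stated probability,
\begin{equation}\label{eq:sand}
 \tfrac34(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac54(\Sigma+\lambda I).
\end{equation}
For a unit vector $w\in\mathbb R^d$, the quadratic form of $\Sigma+\lambda I$ at $(w,-a)$ is
\[
 Q(a)=\E(w^\top\xi_\iota-a^\top\phi_\iota)^2+\lambda\norm a^2+\lambda.
\]
Ridge regression is linear in the response, so $A^\top w$ minimises the empirical version of $Q$. By \eqref{eq:sand}, $Q(A^\top w)\le\frac53\min_aQ(a)$.

Let $y$ have entries $\sqrt{p_i}\,w^\top\xi_i$. Minimising the quadratic gives
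\[
 \min_aQ(a)=\lambda+\lambda\,y^\top(G(\phi)+\lambda I)^{-1}y.
\]
Since $yy^\top\preceq G(\xi)\preceq2\Gamma(G(\phi)+\lambda I)$, this is at most $(1+2\Gamma)\lambda\le3\Gamma\lambda$. Thus $Q(A^\top w)\le5\Gamma\lambda$ for every unit $w$. This gives the second claim, and also $\norm A^2\le5\Gamma$. The first claim follows from $1+\sqrt{5\Gamma}\le4\sqrt\Gamma$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gram}}

\begin{proof}
Take the matrix with columns $\sqrt{p_i}X_i(z)$, multiply it on the right by $(\bar G+\lambda I)^{-1/2}$, and call the result $F(z)$. We must bound $\norm{F(Z)}^2$. Put $\gamma=40\log D$ and $\beta^2=\kappa^2/\lambda\le D^{-1/r}/100$. Then
\[
 \E F^\top F\preceq I,\qquad\E\tr F^\top F\le D,\qquad\norm{F(z)-F(z')}_F\le\beta\norm{z-z'}.
\]
The indices $l$ and $l'$ run over the coordinates of $z$.

\emph{Step 1: two derivative bounds.} Let $c_l\in\mathbb R^{N+1}$ satisfy $\sum_l\norm{c_l}^2\le1$. We claim that, almost everywhere,
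\begin{equation}\label{eq:deriv}
 \Big\|\sum_l(\partial_lF)c_l\Big\|\le\beta,\qquad\sum_{l,l'}\big\langle(\partial_{l'}F)c_l,(\partial_lF)c_{l'}\big\rangle\le\beta^2.
\end{equation}
Let $J_i$ be the Jacobian of $X_i$, so that $\norm{J_i}\le\kappa$. Let $y_i$ be the vector whose $l$th entry is the $i$th entry of $(\bar G+\lambda I)^{-1/2}c_l$. Then $\sum_i\norm{y_i}^2\le1/\lambda$, and hence $\sum_i\sqrt{p_i}\norm{y_i}\le\lambda^{-1/2}$. The two sums in \eqref{eq:deriv} equal
\[
 \sum_i\sqrt{p_i}\,J_iy_i\qquad\text{and}\qquad\sum_{i,j}\sqrt{p_ip_j}\,\langle J_iy_j,J_jy_i\rangle,
\]
and the claim follows.

\emph{Step 2: a matrix martingale.} Let $(Z_t)_{t\le1}$ be a Brownian motion with $Z_1=Z$, and let $\E_t$ denote expectation given its path up to time $t$. From now on $F$ and its derivatives are evaluated at $Z$. Put $G_t=\E_t[F^\top F]$, $s=1-t$ and $\Delta=Z-Z_t$. Then $dG_t=\sum_lD_l\,dZ_{t,l}$, where
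\begin{equation}\label{eq:D}
 D_l=E_l+E_l^\top=s^{-1}\E_t[\Delta_lF^\top F],\qquad E_l=\E_t[F^\top\partial_lF].
\end{equation}
The second expression for $D_l$ is Gaussian integration by parts. Let $u_a$ be an orthonormal eigenbasis of $G_t$ with eigenvalues $\mu_a$, so that $\E_t\norm{Fu_a}^2=\mu_a$. Write
\[
 \Theta_{ab}=\sum_l(u_a^\top D_lu_b)^2.
\]
We need two bounds on these quantities.

For $(c_l)$ as in Step 1, the Cauchy--Schwarz inequality and \eqref{eq:deriv} give
\[
 \sum_lu_a^\top E_lc_l=\E_t\Big\langle Fu_a,\sum_l(\partial_lF)c_l\Big\rangle\le\beta\sqrt{\mu_a}.
\]
Hence $\sum_l\norm{E_l^\top u_a}^2\le\beta^2\mu_a$. So for every set of indices $\mathcal A$,
\begin{equation}\label{eq:high}
 \sum_{a,b\in\mathcal A}\Theta_{ab}\le4\beta^2\sum_{a\in\mathcal A}\mu_a.
\end{equation}

Now let $\vartheta\ge1$, and suppose in addition that each $c_l$ lies in the span of the $u_a$ with $\mu_a\le\vartheta$. Put $V_l=Fc_l$, so that $\E_t\sum_l\norm{V_l}^2\le\vartheta$. The standard identity for the Gaussian divergence, obtained by integrating by parts twice and valid for Lipschitz $V_l$, reads
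\[
 \E_t\Big\|\sum_l(\Delta_lV_l-s\,\partial_lV_l)\Big\|^2=s\,\E_t\sum_l\norm{V_l}^2+s^2\,\E_t\sum_{l,l'}\langle\partial_{l'}V_l,\partial_lV_{l'}\rangle.
\]
By \eqref{eq:deriv}, the right side is at most $s\vartheta+s^2\beta^2$, and $\norm{\sum_l\partial_lV_l}\le\beta$. So $\sum_l\Delta_lV_l$ has conditional $L^2$ norm at most $\sqrt{s\vartheta}+2s\beta\le3\sqrt{s\vartheta}$. By \eqref{eq:D}, for any $b$,
\[
 \sum_lc_l^\top D_lu_b=s^{-1}\E_t\Big\langle\sum_l\Delta_lV_l,Fu_b\Big\rangle\le3\sqrt{\mu_b\vartheta/s}.
\]
Taking the supremum over such $(c_l)$ gives
\begin{equation}\label{eq:low}
 \sum_{a:\,\mu_a\le\vartheta}\Theta_{ab}\le9\mu_b\vartheta/s.
\end{equation}

\emph{Step 3: a moving barrier.} Let $t_*=1-1/D$ and define
\[
 w(\vartheta)=\sup_{t\le t_*}\E\sum_a\mu_a\mathbf 1\{\mu_a>\vartheta\}.
\]
We show that
\begin{equation}\label{eq:iter}
 w(\gamma\vartheta)\le24\beta^2w(\vartheta)\qquad\text{for all }\vartheta\ge1.
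\end{equation}
Let $\varphi$ be the $C^2$ convex function that vanishes on $(-\infty,0]$ and has $\varphi''(x)=\min\{x,1\}$ for $x\ge0$. Then $\varphi(x)\ge x/6$ for $x\ge1$. Put
\[
 B_t=\vartheta\Big(2+18\log\frac1{1-t}\Big),\qquad\Phi_t=\tr\varphi(G_t-B_tI).
\]
For $t\le t_*$ we have $2\vartheta\le B_t\le\gamma\vartheta/2$. Also $\Phi_0=0$, because $G_0\preceq I$. By It\^o's formula and the Daleckii--Krein formula \citep[Theorem V.3.3]{Bhatia} applied to $\varphi'$, the drift of $\Phi_t$ is
\begin{equation}\label{eq:drift}
 -\frac{18\vartheta}s\sum_b\varphi'(\mu_b-B_t)+\frac12\sum_{a,b}\frac{\varphi'(\mu_b-B_t)-\varphi'(\mu_a-B_t)}{\mu_b-\mu_a}\,\Theta_{ab}.
\end{equation}
The quotient is read as $\varphi''(\mu_a-B_t)$ when $\mu_a=\mu_b$, and it always lies in $[0,1]$. The stochastic integral has mean zero, since its integrand grows polynomially in $Z_t$.

We split the double sum into three parts.
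\begin{itemize}
\item Pairs with $\mu_a,\mu_b\le\vartheta$ contribute zero.
\item If $\mu_a\le\vartheta<\mu_b$, the quotient vanishes unless $\mu_b>B_t\ge2\vartheta$. So it is at most $2\varphi'(\mu_b-B_t)/\mu_b$. By \eqref{eq:low}, these pairs and their transposes contribute at most $(18\vartheta/s)\sum_b\varphi'(\mu_b-B_t)$. This is cancelled by the first term of \eqref{eq:drift}.
\item By \eqref{eq:high}, pairs with $\mu_a,\mu_b>\vartheta$ contribute at most $2\beta^2\sum_a\mu_a\mathbf 1\{\mu_a>\vartheta\}$.
\end{itemize}
Hence $\E\Phi_t\le2\beta^2w(\vartheta)$ for $t\le t_*$. If $\mu_a>\gamma\vartheta$, then $\mu_a-B_t\ge\mu_a/2\ge1$, so $\varphi(\mu_a-B_t)\ge\mu_a/12$. This proves \eqref{eq:iter}.

\emph{Step 4: conclusion.} Since $w(1)\le D$, iterating \eqref{eq:iter} gives $w(\gamma^r)\le(24\beta^2)^rD\le1/4$. Thus $\Prob(\norm{G_{t_*}}>\gamma^r)\le1/4$. By the It\^o isometry and \eqref{eq:high}, applied to the set of all indices,
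\[
 \E\norm{G_1-G_{t_*}}_F^2\le4\beta^2D(1-t_*)\le1/25.
\]
So $\norm{F(Z)}^2=\norm{G_1}\le\gamma^r+1$ with probability more than $1/2$. The function $\norm{F(z)}$ is $\beta$-Lipschitz. By Gaussian concentration about the median, with probability at least $1-e^{-u}$,
\[
 \norm{F(Z)}^2\le\big(\sqrt{\gamma^r+1}+\beta\sqrt{2u}\big)^2\le4\gamma^r+u.\qedhere
\]
\end{proof}

\subsection{Lemmas}
\label{sec:aux}

\begin{lem}\label{lem:ula}
Take $m=1$ and the tuning of Section \ref{sec:cost}. Let $(y_k)$ be ULA started at a point with $\norm{y_0-\theta^*}\le4\sqrt{\ell H}$, and let $\nu_k$ be the law of $y_k$.
\begin{enumerate}
\item[(i)] The state $y_k$ is a $\sqrt2$-Lipschitz function of $(\zeta_0,\dots,\zeta_{k-1})$. For $k\ge K$, we have $\E\norm{y_k-\theta^*}^2\le3d$, $W_2(\nu_k,\pi)\le\epsilon/4$ and $\TV(\nu_k,\pi)\le\epsilon/8$.
\item[(ii)] If $y_0=\hat\theta$ and $k\ge K$, then $\TV(\nu_k,\nu_K)\le e^{-\ell}$.
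\item[(iii)] If $y_0=\hat\theta$, then for given $k\ge0$ and $b\ge1$, each of the following fails with probability at most $4e^{-\ell}$:
\begin{gather*}
 \norm{y_k-\theta^*}\le4\sqrt{\ell H},\qquad\norm{y_{k+b}-y_k}\le10\sqrt{\ell H\min\{1,Rhb\}},\\
 \norm{y_{k+b}-y_k}\le10\sqrt{\ell hb(d+R)}\quad\text{provided }k\ge K.
\end{gather*}
\end{enumerate}
\end{lem}

\begin{proof}
(i) As $h\le1/R$, the map $y\mapsto y-h\nabla f(y)$ is $(1-h)$-Lipschitz and fixes $\theta^*$. Since $2h\sum_{j\ge0}(1-h)^{2j}\le2$, we obtain the Lipschitz claim and
\begin{equation}\label{eq:mom}
 \E\norm{y_k-\theta^*}^2\le e^{-2hk}\norm{y_0-\theta^*}^2+2d.
\end{equation}
This is at most $3d$ for $k\ge K$.

Let $V=f-f(\theta^*)$, so that $\frac12\norm{y-\theta^*}^2\le V(y)\le\frac R2\norm{y-\theta^*}^2$. The law $\nu_1$ is Gaussian with covariance $2hI$. The lower bound on $V$ controls the normalising constant of $\pi$, and gives
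\[
 \KL(\nu_1\|\pi)\le\frac R2\E\norm{y_1-\theta^*}^2+\frac d2\log\frac1h\le e^{\ell}.
\]
\citet{VW} prove that, if $\pi$ satisfies a log-Sobolev inequality with constant $1$, $f$ is $R$-smooth and $h\le1/(4R^2)$, then
\[
 \KL(\nu_k\|\pi)\le e^{-h(k-1)}\KL(\nu_1\|\pi)+8hdR^2.
\]
The log-Sobolev inequality follows from Assumption \ref{ass:convex}. If $f$ is not twice differentiable, we apply the result to mollifications of $f$ and use lower semicontinuity of $\KL$. For $k\ge K$ the bound is at most $\epsilon^2/32$. The inequalities of Talagrand and Pinsker complete the proof of (i).

(ii) Run two chains from points $y$ and $y'$ with the same noise for $K-1$ steps. Their next states are Gaussian with covariance $2hI$, and their means are within $e^{-Kh}\norm{y-y'}$. So their laws at time $K$ are within total variation distance $e^{-2\ell}\norm{y-y'}/\sqrt h$. Take $y=\hat\theta$ and $y'\sim\nu_{k-K}$. By \eqref{eq:mom}, $\E\norm{y-y'}\le3\sqrt H$, and (ii) follows.

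(iii) We use repeatedly that an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\sqrt{2\ell}$ with probability at most $e^{-\ell}$. By \eqref{eq:mom}, $\E\norm{y_k-\theta^*}^2\le2H$. This gives the first bound except with probability $e^{-\ell}$, and hence $\norm{y_{k+b}-y_k}\le8\sqrt{\ell H}$ except with probability $2e^{-\ell}$.

Convexity, the inequality $\norm{\nabla f}^2\le2RV$ and $h\le1/R$ give
\[
 \norm{y-h\nabla f(y)-x}^2\le\norm{y-x}^2+2h[V(x)-V(y)]+2h^2RV(y)\le\norm{y-x}^2+2hV(x).
\]
So $\E[\norm{y_{k+b}-y_k}^2\mid y_k]\le2hb(V(y_k)+d)$. Given $y_k$, the state $y_{k+b}$ is $\sqrt{2hb}$-Lipschitz in the noise. Therefore, except with probability $e^{-\ell}$,
\begin{equation}\label{eq:disp}
 \norm{y_{k+b}-y_k}\le\sqrt{2hb}\,\big(\sqrt{V(y_k)}+\sqrt d+\sqrt{2\ell}\big).
\end{equation}
The function $\sqrt V$ is $\sqrt{R/2}$-Lipschitz, so $\sqrt{V(y_k)}\le\E\sqrt{V(y_k)}+\sqrt{2R\ell}$ except with probability $e^{-\ell}$. For all $k$ we have $\E\sqrt{V(y_k)}\le\sqrt{RH}$. Convexity and integration by parts give $\E_\pi V\le\E_\pi\langle\nabla f(\theta),\theta-\theta^*\rangle=d$. So for $k\ge K$, part (i) gives $\E\sqrt{V(y_k)}\le\sqrt d+\sqrt R$. Substituting these bounds into \eqref{eq:disp} proves the remaining claims.
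\end{proof}

\begin{lem}\label{lem:bern}
Let $Y_1,\dots,Y_k$ be independent copies of a random matrix with $0\preceq Y\preceq BI$, $\E Y\preceq I$ and $\tr\E Y\le D$. If $\ell\ge1$ and $k\ge70B\ell$, then $\norm{k^{-1}\sum_jY_j-\E Y}\le1/4$ with probability at least $1-8(D+1)e^{-\ell}$.
\end{lem}

\begin{proof}
We use the intrinsic matrix Bernstein inequality \citep[Theorem 7.7.1]{Tropp}. Let $X_j$ be independent centred symmetric matrices with $\norm{X_j}\le B$ and $\sum_j\E X_j^2\preceq V$. Then, for $t\ge\norm V^{1/2}+B/3$,
\[
 \Prob\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le\frac{4\tr V}{\norm V}\exp\Big(-\frac{t^2/2}{\norm V+Bt/3}\Big).
\]
Apply this to $X_j=\pm(Y_j-\E Y)$, with $t=k/4$ and $V=kB(\E Y+ww^\top)$ for any unit vector $w$. We have $kB\le\norm V\le2kB$ and $\tr V\le kB(D+1)$, which gives the result.
\end{proof}

\section{Lower bound proofs}

Put $\rho=R/6$, $f_0(\theta)=\norm\theta^2$, $L_0=R/2$ and $L_i=R/(2N)$ for $i\ge1$, so that $M=R$. Let $B$ be a large absolute constant. The symbol $C'$ denotes absolute constants that do not depend on $B$. The constants $c$ and $C$ of the theorem are chosen after $B$.

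Let $Q$ be $100$ times the expected cost per draw. We stop the sampler, with output $0$, if it attempts more than $Q$ evaluations. For a posterior in the class, this happens with probability at most $0.01$.

\subsection{Proof of Theorem \ref{thm:lower}(a)}

\begin{proof}
Let $N=\lceil\rho^2d/B^2\rceil$. By taking $C$ large, we may assume that $N\le2\rho^2d/B^2$, $d\ge B^4$ and $B^2\le\log N\le d/10$.

\emph{The posterior.} Let $X_1,\dots,X_N$ be independent symmetric $d\times d$ matrices whose entries on and above the diagonal are independent centred Gaussians. The variance is $2/d$ on the diagonal and $1/d$ off it. For symmetric $S$ we then have $\tr(X_iS)\sim\Nor(0,2\norm S_F^2/d)$. We also use the standard bound $\Prob(\norm{X_i}>3)\le2e^{-d/4}$. Set
\[
 f_i(\theta)=\frac\rho{2N}\theta^\top X_i\theta,\qquad X=\sum_iX_i,\qquad E=\frac\rho NX,\qquad P=2I+E.
\]
With probability at least $0.99$, all $\norm{X_i}\le3$ and $\norm E\le3B/\sqrt d\le1$. In that case $\pi=\Nor(0,P^{-1})$ is in the class.

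\emph{What the setup leaves unknown.} Stop the setup if it attempts more than $Nd/4$ evaluations. For small $c$ and a posterior in the class, this happens with probability at most $0.01$. Let $\mathcal T$ be the transcript of the setup, including its randomness. Let $\Pi_i$ project onto the orthogonal complement of the points at which $\nabla f_i$ was evaluated, and let $d_i$ be its rank. Then $\sum_id_i\ge3Nd/4$. Put $U_i=\Pi_iX_i\Pi_i$ and $U=\sum_iU_i$.

Given $\mathcal T$, the matrices $X_i-U_i$ are known. The $U_i$ are conditionally independent, and are distributed as $\Pi_iX_i'\Pi_i$ for fresh copies $X_i'$. This follows by induction over the evaluations, because $X_iv$ is independent of the compression of $X_i$ to $v^\perp$.

Let $\mathcal Q$ be the set of indices $i\ge1$ evaluated by the sampler, and put $U_{\mathcal Q}=\sum_{i\in\mathcal Q}U_i$. We may reveal all of $U_i$ when $i$ is first chosen. For a fixed unit vector $w$, the variable $w^\top U_{\mathcal Q}w$ is then a sum of at most $Q$ conditionally centred Gaussians, each of variance at most $2/d$. So it exceeds $t$ in absolute value with probability at most $2e^{-t^2d/(4Q)}$. We take a union bound over a $1/4$-net of the sphere with at most $9^d$ points, and argue in the same way for $U$. Each $\tr U_i$ is conditionally centred Gaussian with variance at most $2$. Hence, with probability at least $0.99$,
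\begin{equation}\label{eq:norms}
 \norm{U_{\mathcal Q}}\le C'\sqrt Q,\qquad\norm U+|\tr U|\le C'\sqrt N,\qquad\max_i|\tr U_i|\le C'\sqrt{\log N}.
\end{equation}

Given $\mathcal T$, the matrix $U$ is a centred Gaussian vector for the Frobenius inner product. Its covariance has norm at most $2N/d$, and trace $\sum_id_i(d_i+1)/d\in[9Nd/16,\,2Nd]$. So $\tr U^2$ has conditional mean at least $9Nd/16$ and conditional variance at most $8N^2$. Since $X-U=\E[X\mid\mathcal T]$, the variable $\tr(U(X-U))$ has second moment at most $(2N/d)\,\E\norm X_F^2\le4N^2$. By Chebyshev's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:corr}
 \tr(UX)\ge Nd/4.
\end{equation}

\emph{What an accurate draw must satisfy.} We have $P^{-1}=\frac12I-\frac14E+\frac14E^2P^{-1}$ and $\norm{P^{-1}-\frac12I}\le\frac12\norm E$. On the events above, \eqref{eq:norms} and \eqref{eq:corr} give
\[
 -\tr(UP^{-1})\ge\frac{\rho d}{16}-C'B^2\sqrt N\ge\frac{\rho d}{16}-C'\sqrt{Nd},
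\]
and, for every $i$,
\[
 |\tr(U_iP^{-1})|\le C'\big(\sqrt{\log N}+B\sqrt d\big)\le C'\sqrt{d\log N}.
\]
Let $y$ have law $\pi$ given the posterior and the setup. For symmetric $S$, the standard tail bound for Gaussian quadratic forms gives
\[
 |y^\top Sy-\tr(SP^{-1})|\le C'\norm S(\sqrt{du}+u)
\]
except with probability $2e^{-u}$. We apply it to $I$, to $U$ and to each $U_i$. With conditional probability at least $0.99$,
\begin{equation}\label{eq:test}
 \norm y\le C'\sqrt d,\qquad-y^\top Uy\ge\frac{\rho d}{16}-C'\sqrt{Nd},\qquad\max_i|y^\top U_iy|\le C'\sqrt{d\log N}.
\end{equation}
When $W_2(\nu_{\mathcal S},\pi)\le1$, we can couple $y$ with the run of the unstopped sampler so that its output $x$ satisfies $\norm{x-y}\le10$ with probability at least $0.99$. Now $|x^\top Sx-y^\top Sy|\le\norm S\norm{x-y}(\norm x+\norm y)$. Adding up the failure probabilities, we find that with probability at least $0.9$ neither stage is stopped, \eqref{eq:norms} holds, and $x$ satisfies \eqref{eq:test} with a larger $C'$.

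\emph{What the sampler can achieve.} Condition on $\mathcal T$, the randomness of the stopped sampler and the revealed matrices $(U_i)_{i\in\mathcal Q}$. Its output $x$ is then fixed, and $x^\top(U-U_{\mathcal Q})x$ is a centred Gaussian with variance at most $2N\norm x^4/d$. So its absolute value is at most $C'\norm x^2\sqrt{N/d}$ with probability at least $0.99$. On an event of positive probability we therefore have
\[
 \frac{\rho d}{16}-C'\sqrt{Nd}\le|x^\top U_{\mathcal Q}x|\le C'\min\big\{d\sqrt Q,\ Q\sqrt{d\log N}\big\}.
\]
Since $\sqrt{Nd}\le\sqrt2\rho d/B$, we can fix $B$ so that the left side is at least $\rho d/32$. It follows that $Q\ge cR^2$ and $Q\ge cR\sqrt{d/\log N}$. As $N\le R^2d$, this proves (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(b)}

\begin{proof}
Let $f_i(\theta)=\rho s_i\norm\theta^2/(2N)$, where the $s_i\in\{-1,1\}$ are independent. Under hypothesis $0$ their mean is $0$, and under hypothesis $1$ it is $\beta=B/(\rho\sqrt d)$. Every gradient vanishes at $\theta^*=0$, so the record carries no information.

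The posterior is $\Nor(0,I/a)$, where $a=2+\rho N^{-1}\sum_is_i$. The mean of $a$ is $a_0=2$ or $a_1=2+B/\sqrt d$. Since $N\ge R^2d$, Chebyshev's inequality shows that $a$ is within $2/\sqrt d$ of its mean with probability at least $0.99$. For large $d$ we then have $a\in[1,4]$, and the posterior is in the class.

The norm of a posterior draw is within $C'$ of $\sqrt{d/a}$ with probability at least $0.99$. Coupling as in part (a), the output $x$ of the stopped sampler satisfies $\big|\norm x-\sqrt{d/a_k}\big|\le C'$ with probability at least $0.9$ under hypothesis $k$. Also $\sqrt{d/a_0}-\sqrt{d/a_1}\ge B/16$. For large $B$, the laws of $x$ under the two hypotheses are therefore at total variation distance at least $0.8$.

Each evaluation reveals at most one new sign. The Kullback--Leibler divergence of a biased sign from a fair one is at most $\beta^2$. The chain rule and Pinsker's inequality give $0.8\le\sqrt{Q\beta^2/2}$. Hence $Q\ge\rho^2d/B^2$, which proves (b).
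\end{proof}

\end{document}
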